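\documentclass[12pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{parskip,amsmath,amsthm,amssymb,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand*\N{\mathbb{N}}
\renewcommand*\P{\mathbb{P}}
\newcommand*\R{\mathbb{R}}
\newcommand*\Z{\mathbb{Z}}
\newcommand*\LL{\mathbb{L}}
\newcommand*\cA{\mathcal{A}}
\newcommand*\cG{\mathcal{G}}
\newcommand*\ep{\varepsilon}
\newcommand*\La{\Lambda}
\newcommand*\om{\omega}

\begin{document}

\title[The roughness exponent in a random potential]{The roughness exponent of a planar height function with zero boundary values in a random potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
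We study graph homomorphisms from a regular domain of size $n$ in $\Z^2$ to $\Z$, with zero boundary values, weighted by a bounded i.i.d.\ potential on the heights. If the law of the potential has an atom of mass $p\in(0,1)$ at the top of its support, then the typical and the maximal absolute height are both $n^{\alpha+o(1)}$, where
\[
\alpha=\frac{2\sqrt3\,\log(1/p)}{\pi+2\sqrt3\,\log(1/p)},
\]
however weak the potential is. If the law has a power-law tail at the top of its support, then $\alpha=1$. In both cases almost all of the surface lies on $n^{o(1)}$ terraces. The proof takes as an input the Gaussian free field limit of square ice, obtained in a recent preprint.
\end{abstract}

\maketitle

\section{Introduction}

The two basic questions about a random surface are what its macroscopic shape is, and how far a sample strays from that shape. For many homogeneous models the first is answered by a variational principle (e.g.~\cite{CKP01,She05}). For the second, the martingale method of~\cite{CEP96} gives a bound of order $\sqrt n$ on a domain of size $n$, and in the plane the truth is often logarithmic. This is the case for uniform graph homomorphisms from $\Z^2$ to $\Z$ with flat boundary values, also known as square ice (e.g.~\cite{CPST21,DHLRR22}).

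We consider the disordered model of Krieger, Menz and Tassy~\cite{KMT25}. Each edge of the target graph $\Z$ carries a random potential, which a homomorphism collects every time it uses that edge. They proved that the variational principle homogenizes, and asked whether the disorder changes the fluctuations (see the introduction to the 2018 preprint version of~\cite{KMT25}). Simulations with unbounded potentials show terraces~\cite{KMT20}. Krieger~\cite{Kri21} proposed an annealed version of the martingale method, in order to recover the scale $\sqrt n$. To our knowledge the order of the displacement from the limit shape has not been determined for any nondegenerate i.i.d.\ potential in the plane.

Our main result, Theorem~\ref{thm_main} below, determines this order up to a factor $n^{o(1)}$, for zero boundary values and two natural classes of bounded i.i.d.\ potentials. If the potential takes its largest value with probability $p\in(0,1)$, the surface lies at distance $n^{\alpha+o(1)}$ from zero, where
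\begin{equation}\label{e_alpha}
\alpha=\frac{2\sqrt3\,\log(1/p)}{\pi+2\sqrt3\,\log(1/p)}.
\end{equation}
Thus arbitrarily weak disorder turns logarithmic roughness into polynomial roughness. The exponent does not depend on the strength of the disorder, and it takes every value in $(0,1)$ as $p$ varies. For a fair two-valued potential it is $0.433\ldots$. For laws with a power-law tail at the top of the support, such as the uniform law, it equals $1$. In particular there is in general no concentration about the annealed mean on the scale $\sqrt n$; see Remark~\ref{r_conc}. We also prove that terraces form in both classes. Finally, for every nondegenerate bounded i.i.d.\ law, Theorem~\ref{thm_gen} gives the logarithmic asymptotics of the finite-size correction that the disorder makes to the free energy.

The formula~\eqref{e_alpha} comes from a competition between two exponentials. The surface would like to spread over a run of $\ell$ consecutive levels at which the potential is maximal. The nearest such run is at distance about $p^{-\ell}$, and climbing to it along the boundary costs about $np^{-\ell}$. Staying inside the run costs entropy, which turns out to be about $n^2e^{-\pi\ell/(2\sqrt3)}$. The two costs balance when $p^{-\ell}=n^\alpha$.

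The search for rare favorable regions is familiar from Lifshitz tails and from random walks in random potentials (e.g.~\cite{Szn98,BK01}), where the cost of confinement is polynomial in $\ell$. That confinement acts on an exponentially large length scale in the plane was shown for the Gaussian free field in~\cite{BEF86}. Our estimates for square ice are modelled on those for the maximum and the high points of that field~\cite{BDG01,Dav06}.

The proof has two parts. The first concerns the unperturbed surface. We use the positive association of the heights modulo $4$~\cite{GP23,Lis22}, the circuit estimates of~\cite{DHLRR22,DKMO24}, and the decomposition into nested level circuits (cf.~\cite{GL25,DKLM26}). With these we upgrade convergence to the Gaussian free field to large deviation estimates with sharp constants. This convergence was proved for a range of six-vertex weights in~\cite{DKLM26}, and for square ice in the preprint~\cite{OAI26}, on which our two theorems depend. In the second part we identify the favorable regions of the potential, which we call wells. A surface that avoids the deep wells pays a constant in each box of a suitable size, and this is more than the cost of travelling to a deep well.

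Section~\ref{s_defs} sets up the model and quotes the two results on square ice that we use. Section~\ref{s_main} states and proves the theorems. The lemmas on the unperturbed surface are proved in the two appendices.

\section{Definitions}\label{s_defs}

A vertex $x\in\Z^2$ is even or odd according to the parity of $x_1+x_2$. Joining even vertices that differ by $(\pm1,\pm1)$ gives a rotated square lattice $\LL$. We identify the \emph{faces} of $\LL$ with the odd vertices at their centers. A \emph{circuit} is a simple cycle of $\LL$. A \emph{domain} $D$ is the subgraph of $\Z^2$ induced by the vertices on or inside a circuit $\partial D$, and $D^\circ:=D\setminus\partial D$. Examples are a single face with its four corners, and
\[
\La_r:=\{x\in\Z^2:|x|_1\le 2r\},\qquad r\in\N .
\]
We say that $D$ lies \emph{between} $D'$ and $D''$ if $D'\subset D\subset D''$. The letters $c,C$ denote positive constants that may change from line to line.

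\begin{definition}[Height function]
A \emph{height function} on a domain $D$ is a map $h:D\to\Z$ with $h(x)\equiv x_1+x_2 \pmod 2$ and $|h(x)-h(y)|=1$ for adjacent $x,y$. For even $z$, let $M(D;z)$ be the set of height functions equal to $z$ on $\partial D$. The uniform measure on $M(D;0)$ is denoted by $P_D$, and its expectation by $E_D$. An edge of $D$ is at \emph{level} $k$ if $h$ maps it to $\{k,k+1\}$, and $L_k(h)$ is the number of such edges.
\end{definition}

\begin{assumption}[Domains and potential]\label{a_main}
The domains $R_n$ satisfy, for some constant $A$,
\[
R_n\subset\La_n,\qquad |R_n|\ge n^2/A,\qquad |\partial R_n|\le An .
\]
The random variables $(\om_k)_{k\in\Z}$ are i.i.d.\ under $\P$, bounded, and not almost surely constant. We write
\[
W_k:=\operatorname{ess\,sup}\om_0-\om_k\ge0,\qquad F(w):=\P(W_0\le w).
\]
\end{assumption}

Since $\partial R_n$ is connected, at most $Cn(t+1)$ vertices are within distance $t\le n$ of it. The same is true of $\partial\La_{3n}$.

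\begin{definition}[Quenched measure]
The \emph{penalty} of $h$ is $U(h):=\sum_kW_kL_k(h)$. The quenched measure $\mu_D^z$ gives $h\in M(D;z)$ a probability proportional to $e^{-U(h)}$, or equivalently to $\exp(\sum_k\om_kL_k(h))$. We put
\[
\mu_n:=\mu^0_{R_n},\qquad \Delta_n:=-\log E_{R_n}[e^{-U}].
\]
\end{definition}

This is the measure of~\cite{KMT25,Kri21}. The number $\Delta_n$ is the amount by which its log-partition function falls short of that of the constant potential $\operatorname{ess\,sup}\om_0$. Directly from the definition,
\begin{equation}\label{e_U}
\mu_n(U\ge\Delta_n+t)\le e^{-t}\qquad(t\ge0).
\end{equation}

\begin{definition}[Wells]
Let $g:=3/\pi^2$. For $u>0$, an even integer $z$ is a \emph{$u$-well} if
\[
W_{z+k}\le\exp\Bigl(-u+\frac{k^2}{gu}\Bigr)\qquad\text{for all integers }|k|\le\sqrt g\,u .
\]
This event has probability $e^{-\Psi(u)}$, where
\[
\Psi(u):=-\sum_{|k|\le\sqrt g\,u}\log F\bigl(e^{-u+k^2/(gu)}\bigr).
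\]
For large $n$ we set $u_n:=\max\{u\in\N:u+\Psi(u)\le\log n\}$.
\end{definition}

A $u$-well is a $u'$-well for all $u'<u$. The function $\Psi$ is finite and nondecreasing, and $\Psi(u)\ge cu$ for large $u$ because $F(w)<1$ for small $w$. Also $u_n\to\infty$ and $u_n\le\log n$.

We quote two results on the unperturbed model. The first is a special case of~\cite[Theorem~1.4]{DKMO24}; see also~\cite{DHLRR22}.

\begin{theorem}[Circuit estimate]\label{t_rsw}
There is $c_0\in(0,1)$ such that for all large $r$, with $P_{\La_{10r}}$-probability at least $c_0$, some nearest-neighbor cycle on which $h\ge3$ surrounds $\La_r$.
\end{theorem}

As $N\to\infty$, the law of the gradient of $h$ under $P_{\La_N}$ converges locally to the slope-zero square ice measure $P_\infty$. This is the unique ergodic Gibbs measure invariant under $h\mapsto-h$, and it is also the limit of the balanced torus measures; see~\cite{She05,GL25} and the discussion of~\cite[Theorem~2.2]{DKLM26}. The second result is the case of equal vertex weights in~\cite{OAI26}. In the normalization used there, $g=(2\pi\arcsin\frac12)^{-1}$.

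\begin{theorem}[Gaussian free field limit]\label{t_gff}
Let $\varphi\in C_c^\infty(\R^2)$ have integral zero. Under $P_\infty$, as $r\to\infty$, the variable $\int h(\lfloor ry\rfloor)\varphi(y)\,dy$ converges in law to a centered Gaussian of variance
\[
-g\iint\varphi(y)\varphi(y')\log|y-y'|\,dy\,dy' .
\]
\end{theorem}

\section{The roughness exponent}\label{s_main}

We can now state the main result.

\begin{theorem}\label{thm_main}
Suppose that Assumption~\ref{a_main} holds, and that either
\begin{itemize}
\item[(A)] $p:=F(0)>0$, in which case $\alpha$ is given by~\eqref{e_alpha}; or
\item[(B)] $F(w)=w^{\gamma+o(1)}$ as $w\downarrow0$ for some $\gamma>0$, in which case $\alpha:=1$.
\end{itemize}
For almost every $\om$ and every $\ep>0$ there are sets $T_n\subset\Z$, depending on $\om$ and $\ep$, with $|T_n|\le n^\ep$, such that the following hold with $\mu_n$-probability $1-O(n^{-10})$.
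\begin{enumerate}
\item We have $\max|h|\le n^{\alpha+\ep}$, and $|h(x)|\ge n^{\alpha-\ep}$ for all but $\ep n^2$ vertices $x$.
\item We have $h(x)\in T_n$ for all but $\ep n^2$ vertices $x$.
\item For each $y\in\Z^2$ with $|y|_1\le n^{1-\ep}$, we have $|h(x+y)-h(x)|\le2\log n$ for all but $\ep n^2$ vertices $x\in R_n\cap(R_n-y)$.
\end{enumerate}
Moreover, almost surely, $\Delta_n=n^{1+\alpha+o(1)}$ in case \textup{(A)}, and in case \textup{(B)}
\[
\Delta_n=n^2\exp\Biggl(-(1+o(1))\sqrt{\frac{\sqrt3\,\pi}{4\gamma}\log n}\Biggr).
\]
\end{theorem}

\begin{remark}\label{r_conc}
The annealed law of $h$ is invariant under $h\mapsto-h$. So for any deterministic functions $f_n$, the annealed probability that $\max|h-f_n|\ge n^{\alpha-\ep}$ is at least $\frac12-o(1)$. We have $\alpha>\frac12$ in case (B), and in case (A) exactly when
\[
p<e^{-\pi/(2\sqrt3)}=0.403\ldots .
\]
The inequality in~\cite{Kri21} is written with the quenched mean, but the martingale in its proof starts from the annealed mean. That argument would therefore give a bound which Theorem~\ref{thm_main} rules out. The obstacle is that the law of $\om$ is no longer shift invariant once some heights have been revealed. We make no claim here about deviations from the quenched mean, or about tilted boundary values.
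\end{remark}

Theorem~\ref{thm_main} will be deduced from a statement that needs no regularity of $F$.

\begin{theorem}\label{thm_gen}
Under Assumption~\ref{a_main}, almost surely,
\begin{equation}\label{e_rate}
\Delta_n=n^2e^{-(1+o(1))u_n},
\end{equation}
and for every $\delta\in(0,1)$ the following hold with $\mu_n$-probability $1-O(n^{-10})$.
\begin{itemize}
\item[(i)] For all but $\delta n^2$ vertices $x$, the height $h(x)$ is within $\delta u_n$ of a $(1-\delta)u_n$-well.
\item[(ii)] We have $\max|h|\le(\log n)^6\,n\,e^{-(1-\delta)u_n}$.
\end{itemize}
\end{theorem}

The proofs rest on five lemmas. Lemmas~\ref{l_circ}--\ref{l_hit} concern the unperturbed surface. Lemma~\ref{l_cost} bounds the cost of moving to a well, and Lemma~\ref{l_terr} shows that a surface of small cost must lie in wells.

The \emph{spin} of an even vertex is $\sigma(x):=(-1)^{h(x)/2}$. Under $P_D$ we extend $\sigma$ by $+$ outside $D$. A domain \emph{has spin} $\pm$, or \emph{has height} $k$, if all its boundary vertices do. A subdomain of $D$ that has a spin also has a height, since the heights of consecutive boundary vertices differ by at most $2$.

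To \emph{fill} a finite set of faces, connected through common sides, is to add the finite components of its complement. The result is the set of faces of a domain, each of whose boundary edges separates a face of the original set from a face outside it. Consider the domains of a given spin, or of a given height, that lie between two given domains. Filling unions shows that if there are any, then there is a largest one, which we call \emph{outermost}. The event that it equals $D'$ depends only on the heights outside $(D')^\circ$. This gives the \emph{Markov property}: conditionally on the outermost domain $D'$, of height $z$, and on the heights outside its interior, $h-z$ has law $P_{D'}$ in $D'$. Disjoint such domains are conditionally independent. Under the quenched measure, the conditional law of $h$ in $D'$ is $\mu^z_{D'}$.

The first lemma collects known facts. Its proof is in Appendix~\ref{app_circ}.

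\begin{lemma}[cf.~\cite{GP23,Lis22,DKMO24}]\label{l_circ}
Let $h$ have law $P_D$.
\begin{itemize}
\item[(a)] If $k\ge0$ is even and $h\ge k$ on the boundary of a domain $D'\subset D$, then some domain between $D'$ and $D$ has height $k$.
\item[(b)] The law of $\sigma$ satisfies the FKG inequality and is stochastically decreasing in $D$. Each spin is $+$ with probability at least $\frac12$.
\item[(c)] Let $y$ be even and let $r$ exceed an absolute constant. Conditionally on the spins outside $(y+\La_{10r})^\circ$, with probability at least $c_0$, some domain between $y+\La_r$ and $y+\La_{10r}$ has spin $+$.
\end{itemize}
\end{lemma}

For $B=10^s$ with $s\in\N$, we write $\theta_B:=(1-c_0)^s$. This bounds the conditional probability that the event in (c) fails at all the scales $r,10r,\dots,10^{s-1}r$.

The next two lemmas are proved in Appendix~\ref{app_ld}. They say that in a domain of size $r$, level $k$ is used with a frequency of roughly $\exp(-k^2/(2g\log r))$. Let $o:=(1,0)$.

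\begin{lemma}\label{l_tail}
For $t,\eta>0$ there is $C$ such that, for all $r\in\N$,
\[
\Phi_t(r):=\max_{o\in D\subset\La_r}E_D\bigl[e^{th(o)}\bigr]\le Cr^{gt^2/2+\eta}.
\]
\end{lemma}

\begin{lemma}\label{l_hit}
For $\delta\in(0,1)$ there is $c>0$ such that the following holds for all large $r$. If $D$ lies between $\La_r$ and $\La_{10r}$, and if $k\in\Z$ and $w\in(0,1]$ satisfy
\[
w\,r^{2-\delta}\exp\Bigl(-\frac{k^2}{2g\log r}\Bigr)\ge1,
\]
then $E_D[e^{-wL_k}]\le1-c$.
\end{lemma}

In the next two lemmas the potential is fixed. The constants depend on it only through an upper bound for $\sup_kW_k$.

\begin{lemma}[Cost of moving to a well]\label{l_cost}
Let $D$ be $R_n$ or $\La_{3n}$, let $\delta\in(0,1)$, and let $u\le\log n$ be sufficiently large. If $z$ is a $u$-well with $|z|\le n$, then
\[
E_D[e^{-U}]\ge\exp\bigl(-Cn(|z|+1)-n^2e^{-(1-\delta)u}\bigr).
\]
If $|z|\ge(\log n)^2$, the same bound holds for $E_D[e^{-U};\ zh\ge0\text{ on }D]$.
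\end{lemma}

\begin{proof}
Let $d(x)$ be the $\ell^1$ distance from $x$ to $\partial D$. Then $d\in M(D;0)$, and the collar $S:=\{x\in D:d(x)\le|z|\}$ has at most $Cn(|z|+1)$ vertices. Put $r:=\lceil e^{u/2}\rceil$. Let $\cG$ be the event that all spins in $S$ are $+$ and that every circuit of spin $-$ has $\ell^1$ diameter at most $40r$.

Cover $D$ by $Cn^2/r^2$ even translates $y+\La_r$. If the event of Lemma~\ref{l_circ}(c) occurs for each of them, then the diameter condition holds, because circuits of opposite spins cannot cross. By the FKG inequality,
\begin{equation}\label{e_G}
P_D(\cG)\ge2^{-|S|}\exp(-Cn^2e^{-u}).
\end{equation}

Fix a face $x$, and let $D_1$ be the outermost domain of spin $-$ containing $x$. By Lemma~\ref{l_circ}(a) it has height $\pm2$, and $|h(x)|=1$ if it does not exist. The event $\cG$ is determined by $D_1$ and the heights outside $D_1^\circ$. Indeed, if $\partial D_1$ avoids $S$ then so does $D_1$, and a circuit of spin $-$ that meets $D_1^\circ$ lies in $D_1$ by maximality. The Markov property and symmetry now give
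\begin{equation}\label{e_mgf}
E_D\bigl[e^{t|h(x)|}\bigm|\cG\bigr]\le2e^{2t}\,\Phi_t(21r).
\end{equation}
Apply Lemma~\ref{l_tail} and Markov's inequality, choosing $t$ close to $2|k|/(gu)$ from a sufficiently fine fixed finite set. For large $u$ we get
\[
P_D\bigl(|h(x)|\ge|k|-1\bigm|\cG\bigr)\le\exp\Bigl(\frac{\delta u}2-\frac{k^2}{gu}\Bigr)\qquad\text{for }|k|\le\sqrt g\,u+1 .
\]
The odd endpoint of an edge at level $k$ has $|h|\ge|k|-1$. We use the definition of a well for $|k|\le\sqrt g\,u$, and the boundedness of $W$ for all other levels together. This gives
\begin{equation}\label{e_pen}
E_D\bigl[U(z+h)\bigm|\cG\bigr]\le Cn^2u\,e^{-(1-\delta/2)u}.
\end{equation}
Let $\cG'$ be the part of $\cG$ on which $U(z+h)$ is at most four times this bound. If $|z|\ge(\log n)^2$, we also require $\max|h|\le|z|$ on $\cG'$. By Markov's inequality, and by~\eqref{e_mgf} with $t=1$ and a union bound, $P_D(\cG'\mid\cG)\ge\frac12$.

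On $\cG$ every even vertex of $S$ has height $0$, as one sees by following a shortest path to $\partial D$. So we obtain $h^\sharp\in M(D;0)$ by setting $h^\sharp:=\operatorname{sgn}(z)\,d$ on $S$ and $h^\sharp:=z+h$ elsewhere. The map $h\mapsto h^\sharp$ is at most $2^{|S|}$-to-one on $\cG'$, and $U(h^\sharp)\le C|S|+U(z+h)$. If $|z|\ge(\log n)^2$, then also $zh^\sharp\ge0$. Summing $e^{-U(h^\sharp)}$ over $\cG'$ and using~\eqref{e_G} and~\eqref{e_pen} proves the lemma.
\end{proof}

\begin{lemma}[A cheap surface lies in wells]\label{l_terr}
Let $\delta\in(0,1)$ and let $v\le\frac32\log n$ be sufficiently large. Suppose that $\Delta_n\le n^2e^{-v}$. Then with $\mu_n$-probability at least $1-\exp(-n^{1/3})$, all but $\delta n^2$ vertices have height within $\delta v$ of a $(1-\delta)v$-well.
\end{lemma}

\begin{proof}
Put $u:=(1-\delta)v$ and $r:=\lceil e^{(1-\delta/2)v/2}\rceil$. Fix a small $\theta>0$, and fix $B=10^s$ with $\theta_B\le\theta$. All but $O(nr)=o(n^2)$ even vertices $y\in R_n$ satisfy $y+\La_{Br}\subset R_n$. Split these vertices into classes modulo $(4Br+2)\Z^2$. Within a class the sets $y+\La_{Br}$ are disjoint. Each class has at most $N:=\lceil Cn^2/(Br)^2\rceil$ elements, where $C$ is absolute.

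Fix a class. For each $y$ in it, take the largest $r'\in\{r,10r,\dots,10^{s-1}r\}$ such that some domain between $y+\La_{r'}$ and $y+\La_{10r'}$ has spin $+$. Let $D_y$ be the outermost such domain, and let $z_y$ be its height. We distinguish three ways in which $y$ can fail:
\begin{enumerate}
\item $D_y$ does not exist;
\item $D_y$ exists and $|h(y)-z_y|>\delta v-1$;
\item $D_y$ exists and $z_y$ is not a $u$-well.
\end{enumerate}
Let $N_1,N_2,N_3$ count these failures. We first work under $P_{R_n}$.

By Lemma~\ref{l_circ}(c), $N_1$ is dominated by a binomial variable with parameters $N$ and $\theta$. Now condition on all the $D_y$ and on the heights outside their interiors. The functions $h-z_y$ on $D_y$ are independent, with laws $P_{D_y}$. By Lemma~\ref{l_tail} with $t$ and then $\eta$ small, each failure of the second kind has conditional probability at most $\theta$ when $v$ is large. Therefore
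\[
P_{R_n}(N_i\ge3\theta N)\le e^{-\theta N}\qquad(i=1,2).
\]

If $z_y$ is not a $u$-well, there is $|k|\le\sqrt g\,u$ with $W_{z_y+k}>w:=e^{-u+k^2/(gu)}$, and $w\le1$. Since $2\log r'\ge u$ and $(1-\delta/2)^2\ge1-\delta$,
\[
w\,(r')^{2-\delta}\exp\Bigl(-\frac{k^2}{2g\log r'}\Bigr)\ge e^{-u}r^{2-\delta}\ge1 .
\]
Lemma~\ref{l_hit} thus applies in $D_y$. As all penalties are nonnegative, conditional independence yields
\[
E_{R_n}[e^{-U};\ N_3\ge\theta N]\le(1-c)^{\theta N}.
\]

It follows that $\mu_n(N_1+N_2+N_3\ge7\theta N)\le3\exp(\Delta_n-c\theta N)$. Here $\Delta_n/N\le Ce^{-\delta v/2}$ and $N\ge c\sqrt n$, so we may take a union bound over the classes. Outside the exceptional event, the total number of failures is at most an absolute constant times $\theta n^2$. If $y$ does not fail, then both $h(y)$ and $h(y+o)$ are within $\delta v$ of a $u$-well. Choosing $\theta$ small completes the proof.
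\end{proof}

It remains to locate the wells in a random potential and to combine the two bounds.

\begin{proof}[Proof of Theorem~\ref{thm_gen}]
Put $K_0:=2\lceil(\log n)^4ne^{-u_n}\rceil$. Almost surely, the following hold for all large integers $u$ and $n$.
\begin{itemize}
\item[(E1)] The distance from $0$ to the nearest $u$-well is between $u^{-2}e^{\Psi(u)}$ and $u^3e^{\Psi(u)}$.
\item[(E2)] Every interval of length $K_0$ in $[-4n,4n]$ contains a $u_n$-well.
\item[(E3)] Every interval $I\subset[-4n,4n]$ of at least $(\log n)^2$ integers has $\sum_{k\in I}W_k\ge c|I|$. The same bound holds for $I=[0,u)$ and $I=[-u,0)$.
\end{itemize}
Indeed, the lower bound in (E1) fails with probability at most $u^{-2}+e^{-\Psi(u)}$. An interval of length $K\ge u^2$ contains at least $cK/u$ even integers that are $u$-wells independently, so it contains no $u$-well with probability at most $\exp(-cKe^{-\Psi(u)}/u)$. Since $e^{\Psi(u_n)}\le ne^{-u_n}$, the Borel--Cantelli lemma gives (E1) and (E2). Hoeffding's inequality gives (E3) in the same way. Fix such an $\om$.

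\emph{Upper bound in~\eqref{e_rate}, and (i).}
By (E1) there is a $u_n$-well $z$ with $|z|\le u_n^3ne^{-u_n}\le n$. Lemma~\ref{l_cost} gives $\Delta_n\le n^2e^{-(1-o(1))u_n}$. Then (i) follows from Lemma~\ref{l_terr}, applied with $\delta/2$ and $v=(1-\delta/2)u_n$.

\emph{Lower bound in~\eqref{e_rate}.}
Let $0<\delta<\min\{1/6,1/(2A)\}$ and $v:=(1+3\delta)u_n$. Suppose that $\Delta_n\le n^2e^{-v}$ for some large $n$. We have $(1-\delta)v\ge u_n+1$. Put
\[
K:=(u_n+1)^{-2}e^{\Psi(u_n+1)}\ge c\,u_n^{-2}\,ne^{-u_n},
\]
where the inequality is the maximality of $u_n$. Also $K\ge 2v$, since $\Psi(u)\ge cu$. By Lemma~\ref{l_terr} and (E1), with $\mu_n$-probability close to $1$, at least $n^2/(2A)$ vertices have $|h|\ge K/2$. These vertices occupy at least $cn$ rows of $\Z^2$. Each such row has an edge at every level between $0$ and the height of that vertex, so $U\ge cnK$ by (E3). Now~\eqref{e_U} gives
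\[
c\,u_n^{-2}\,n^2e^{-u_n}\le\Delta_n+1\le2n^2e^{-(1+3\delta)u_n},
\]
which is false for large $n$.

\emph{Proof of (ii).}
By parity, the difference of two height functions cannot be positive at one end of an edge and negative at the other. Hence $U(h\vee h')+U(h\wedge h')=U(h)+U(h')$. So the FKG inequality for $h$ holds under $\mu^z_D$, and also under $\mu_D^{z,+}:=\mu^z_D(\,\cdot\mid h\ge z)$; compare the quenched monotonicity lemma of~\cite{Kri21}. For $D\subset D'$ we deduce the stochastic inequalities
\begin{equation}\label{e_mono}
\mu^z_D\preceq\mu^{z,+}_D\preceq\mu^{z,+}_{D'}\big|_D .
\end{equation}
For the second one, condition $\mu_{D'}^{z,+}$ on the decreasing event that $h=z$ on $\partial D$.

Let $K:=\lceil e^{\delta u_n}\rceil K_0$. Since $|h|\le2n$, we may assume $K\le2n$, and then $2K_0\le n$ for large $n$. Fix an even $z\in[0,2n]$. For a face $y$, let $\cA_y$ be the increasing event that $y$ lies in a domain on whose boundary $h\ge z+K$. By (E2) there is a $u_n$-well in $[z+K_0,z+2K_0]$. Write $\nu:=\mu^{z,+}_{\La_{3n}}$. Jensen's inequality and the second part of Lemma~\ref{l_cost}, applied to the potential shifted by $z$, give
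\[
\nu[U]\le\log\nu[e^U]\le-\log E_{\La_{3n}}\bigl[e^{-U(z+h)};\ h\ge0\bigr]\le CnK_0e^{\delta u_n/2}.
\]
If $\cA_y$ occurs, the row of $y$ has an edge at every level in $[z,z+K)$. By (E3),
\[
U\ge\frac{cK}n\,\#\{\text{faces }y\in\La_n:\cA_y\text{ occurs}\}.
\]
Thus some face $y\in\La_n$ has $\nu(\cA_y)\le Ce^{-\delta u_n/2}\le e^{-1}$. If $x$ is a face of a domain $D\subset\La_n$, then $D+y-x\subset\La_{3n}$. The penalty is unchanged by this translation, so~\eqref{e_mono} gives
\begin{equation}\label{e_step}
\mu^z_D(\cA_x)\le e^{-1}.
\end{equation}

Let $p_j$ be the $\mu_n$-probability that a given face $x$ lies in a domain of height $jK$. By Lemma~\ref{l_circ}(a), a domain of height $(j+1)K$ containing $x$ lies inside the outermost one of height $jK$. The Markov property and~\eqref{e_step} give $p_{j+1}\le p_j/e$. Using Lemma~\ref{l_circ}(a) again, $\mu_n(h(x)>jK)\le p_j\le e^{-j}$. Negative heights are handled in the same way. Taking $j=\lceil20\log n\rceil$ and summing over the faces proves (ii).
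\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
In case (A), each term of $\Psi(u)$ lies in $[0,\log(1/p)]$. For each $\eta>0$, the terms with $|k|\le(1-\eta)\sqrt g\,u$ tend uniformly to $\log(1/p)$. Hence
\[
\Psi(u)\sim\frac{2\sqrt3}\pi\log(1/p)\,u,\qquad u_n\sim(1-\alpha)\log n .
\]
In case (B),
\[
\Psi(u)\sim\gamma\sum_{|k|\le\sqrt g\,u}\Bigl(u-\frac{k^2}{gu}\Bigr)\sim\frac{4\gamma}{\sqrt3\,\pi}\,u^2,\qquad u_n\sim\sqrt{\frac{\sqrt3\,\pi}{4\gamma}\log n}.
\]
The assertions on $\Delta_n$ now follow from~\eqref{e_rate}. In both cases $\Delta_n=n^{1+\alpha+o(1)}$.

We may assume $\ep<\alpha$. Put $\kappa:=\ep/5$, and choose $0<\delta<\kappa/3$ with $(1+\kappa)(\alpha-3\delta)>\alpha+2\delta$. Let $u:=\lfloor(1-\delta)u_n\rfloor$. In both cases, for large $n$,
\[
n^{\alpha-3\delta}\le e^{\Psi(u)}\le n .
\]
We work on the event that (i) and (ii) of Theorem~\ref{thm_gen} hold and $U\le n^{1+\alpha+\kappa}$. By~\eqref{e_U} it has probability $1-O(n^{-10})$. Call a vertex \emph{good} if its height is within $\delta u_n$ of a $u$-well. All but $\delta n^2$ vertices are good. By (ii), $\max|h|\le n^{\alpha+2\delta}$. By (E1), good vertices have $|h|\ge n^{\alpha-\ep}$. This proves (1).

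The wells near the heights of good vertices lie in $I_u:=[-e^{(1+\kappa)\Psi(u)},e^{(1+\kappa)\Psi(u)}]$. Almost surely, for all large integers $u$,
\begin{itemize}
\item the interval $I_u$ contains at most $e^{2\kappa\Psi(u)}$ $u$-wells, and
\item no two of them are at a distance in $(2\sqrt g\,u,\ e^{(1-2\kappa)\Psi(u)}]$.
\end{itemize}
Indeed, each statement fails with probability at most $Ce^{-\kappa\Psi(u)}$, which is summable. This follows from Markov's inequality for the first, and from independence and a union bound for the second. For large $n$, let $T_n$ consist of the integers within $\delta u_n$ of a $u$-well in $I_u$. Then $|T_n|\le n^\ep$, and (2) follows.

For (3), fix a lattice path of length $|y|_1$ from $0$ to $y$. Its translate by $x$ lies in $R_n$ for all but $O(n^{2-\ep})$ vertices $x\in R_n$. Suppose that it does, that $x$ and $x+y$ are good, and that their heights differ by more than $2\log n$. Since $2\sqrt g<1.2$, the two wells are more than $2\sqrt g\,u$ apart. So the heights differ by at least $n^{\alpha-3\kappa}$, and by (E3) the translated path carries a penalty of at least $cn^{\alpha-3\kappa}$. Each edge belongs to at most $|y|_1$ translates. The number of such $x$ is therefore at most
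\[
C|y|_1\,U\,n^{-\alpha+3\kappa}\le Cn^{2-\ep+4\kappa}=o(n^2).
\]
There are at most $2\delta n^2$ vertices $x$ for which $x$ or $x+y$ is not good, so (3) follows.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{l_circ}}\label{app_circ}

(a) Consider the faces of $D$ that lie in $D'$ or have $h>k$. Fill the component that contains the faces of $D'$. A boundary edge of the resulting domain lies on $\partial D'$ or borders a face with $h>k$, so $h\ge k$ at its endpoints. It also lies on $\partial D$ or borders a face with $h<k$, so $h\le k$ at its endpoints.

(b) Let $G$ be the subgraph of $\LL$ formed by the sides of the faces of $D$. Fix spins $\sigma$ that are $+$ on $\partial D$, and delete from $G$ the edges whose endpoints have different spins. In a height function with spins $\sigma$, the two faces beside a deleted edge have equal heights. So the odd heights are constant in each bounded region of the remaining plane graph.

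Conversely, assign a residue $1$ or $3$ modulo $4$ to each such region. Together with $\sigma$, this prescribes an increment $\pm1$ along each edge of $D$. The increments sum to zero around every unit square, so they define a unique element of $M(D;0)$. By Euler's formula, the number of height functions with spins $\sigma$ is therefore
\[
2^{\beta(\{\sigma=+\})+\beta(\{\sigma=-\})},
\]
where $\beta(V)$ is the dimension of the cycle space $\mathcal C(V)$ of the subgraph of $G$ induced by $V$. We have $\mathcal C(V\cap V')=\mathcal C(V)\cap\mathcal C(V')$ and $\mathcal C(V\cup V')\supset\mathcal C(V)+\mathcal C(V')$. Hence $\beta$ is supermodular, and the law of $\sigma$ satisfies the FKG lattice condition.

By the Markov property, the spin law in $D$ is obtained from that in any larger domain by conditioning on $+$ outside $D^\circ$. This gives the monotonicity in $D$. In a much larger domain, conditioning instead on all free spins outside $D^\circ$ being $-$ gives the law of $-\sigma$ in $D$. So $\sigma$ dominates $-\sigma$, and each spin is $+$ with probability at least $\frac12$.

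(c) By the same comparison, the conditional law of the spins in $y+\La_{10r}$ dominates the law of $-\sigma$ under $P_{y+\La_{10r}}$. On the event of Theorem~\ref{t_rsw}, the faces on or adjacent to the cycle have $h\ge3$ and are connected through common sides. Filling them gives a domain containing $\La_r$ with $h\ge2$ on its boundary. By (a), some domain between $\La_r$ and $\La_{10r}$ has height $2$, and hence spin $-$. \qed

\section{Proof of Lemmas~\ref{l_tail} and~\ref{l_hit}}\label{app_ld}

Let $h$ have law $P_D$, and let $x$ be a face of $D$. The \emph{chain} of $x$ is the following finite sequence, which is determined by $\sigma$. We set $D_0:=D$, and $D_{i+1}$ is the outermost domain with $x\in D_{i+1}\subset D_i$ whose spin is opposite to that of $D_i$. The chain ends when there is no such domain. Let $Y_i$ be the height of $D_i$. By maximality, if $y$ is a face of $D_i$, then the chains of $x$ and $y$ agree up to index $i$. We record four further properties.

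(N1) We have $|Y_{i+1}-Y_i|=2$, and $|h(x)-Y_j|=1$ for the final index $j$. If a domain $D'$ with $x\in D'\subset D$ has a height, then this height is $Y_j$ for the last $j$ with $D_j\supset D'$. In each case, Lemma~\ref{l_circ}(a) would otherwise produce a domain contradicting the definition of the chain.

(N2) Given $\sigma$, the sequence $(Y_i)$ is a simple random walk with steps $\pm2$. Indeed, the reflection $h\mapsto2Y_i-h$ inside $D_i$ preserves $\sigma$ and $P_D$, and reverses all steps after time $i$.

(N3) The sequence $(D_i,Y_i)$ is a Markov chain. Chains started from $D\subset D'$ can be coupled so that $D_i\subset D'_i$ and $Y_i=Y'_i$ for as long as the first one runs. This follows from the Markov property, Lemma~\ref{l_circ}(b) and (N2).

(N4) Let $r$ be large, $x\in\La_r$ and $B=10^s$. Let $J_x(r)$ be the number of indices $i$ with $D_i\not\supset\La_r$ and $D_i\not\subset\La_{Br}$. Then $P_D(J_x(r)>j)\le\theta_B^j$ for integers $j\ge0$, even conditionally on the chain up to the first index with $D_i\not\supset\La_r$. To see this, note that the indices counted are consecutive, and that for each of them $\partial D_i$ meets $\La_r$. Given $D_i$, the index $i+1$ is therefore not counted if, under $P_{D_i}$, some domain between $\La_r$ and $\La_{Br}$ has spin $+$. By Lemma~\ref{l_circ}(c), this has probability at least $1-\theta_B$.

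Unless another face is named, we use the chain of $o$. Let $\tau(r)$ be the last index with $D_i\supset\La_r$. For even $k$, let $q(r,D;k)$ be the $P_D$-probability that some domain between $\La_r$ and $D$ has height $k$. By (N1), this is the probability that $Y$ visits $k$ by time $\tau(r)$. By (N3), $q$ is increasing in $D$. By the strong Markov property it follows that
\begin{equation}\label{e_sub}
q(r,D;k+l)\le q(r,D;k)\,q(r,D;l)\qquad(k,l\ge0).
\end{equation}
Theorem~\ref{t_gff} is used only in the next lemma.

\begin{lemma}\label{l_one}
There is $C$ such that for all integers $Q\ge2$ and all even $k$,
\begin{equation}\label{e_up}
\limsup_{r\to\infty}q(r,\La_{Qr};k)\le C\exp\Bigl(-\frac{k^2}{2g\log Q+C}\Bigr).
\end{equation}
Given $a,\eta>0$, for all large $Q$ and all even $k$ with $|k|\le a\log Q$,
\begin{equation}\label{e_low}
\liminf_{r\to\infty}q(r,\La_{Qr};k)\ge Q^{-\eta}\exp\Bigl(-\frac{k^2}{2g\log Q}\Bigr).
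\end{equation}
\end{lemma}

\begin{proof}
By symmetry assume $k\ge0$. We work under $P:=P_{\La_N}$, and always let $N\to\infty$ before $r\to\infty$. Fix a smooth probability density $\phi$ supported in $\{\frac12<|y|<1\}$, and put $\bar h_r:=\int h(\lfloor ry\rfloor)\phi(y)\,dy$. For large $r$, the average $\bar h_r$ involves only vertices of $\La_{r-1}$, while $\bar h_{5r}$ involves only vertices outside $\La_r$. By Theorem~\ref{t_gff}, the difference $\bar h_r-\bar h_{Qr}$ converges in law to a centered Gaussian $G_Q$ of variance $g\log Q+O(1)$.

With probability at least $c_0$, some domain between $\La_{Qr}$ and $\La_{10Qr}$ has spin $+$. Condition on the outermost one, $D'$, and on the heights outside its interior. This determines $\bar h_{50Qr}$ and the height $z$ of $D'$. Suppose that $z\ge\bar h_{50Qr}$; the other case is symmetric. With conditional probability at least $q(r,\La_{Qr};k)$, some domain between $\La_r$ and $D'$ has height $z+k$. Conditioning further on the outermost such domain, we have $\bar h_r\ge z+k$ with probability at least $\frac12$. Thus
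\[
P\bigl(|\bar h_r-\bar h_{50Qr}|\ge k\bigr)\ge\tfrac12c_0\,q(r,\La_{Qr};k),
\]
and~\eqref{e_up} follows.

For the lower bound we compare $\bar h_r$ with $H_r:=Y_{\tau(r)}$. Fix $t>0$, and fix $B$ with $\theta_Be^{4t}\le\frac12$. We claim that
\begin{equation}\label{e_close}
\limsup_{r\to\infty}\limsup_{N\to\infty}P\bigl(|\bar h_r-H_r|>b\bigr)\le C_te^{-tb}\qquad(b\ge0).
\end{equation}
The chains of all faces $x\in\La_r$ agree up to index $\tau(r)$. Let $D^x$ be the first member of the chain of $x$ that has index greater than $\tau(r)$ and is contained in $\La_{Br}$. Let $f(x)$ be its height, and put $f(x):=h(x)$ if there is no such member. By (N1),
\[
|f(x)-H_r|\le2J_x(r)+2 .
\]
The domains $D^x$ are determined by $\sigma$. By the agreement of chains, two of them that share a face are equal, and any face $y\in\La_r$ of $D^x$ has $D^y=D^x$. Reflect $h$ inside each of these domains about its height, and call the result $\tilde h$. This is an involution preserving $\sigma$, so $\tilde h$ has law $P$. It agrees with $h$ outside $\La_{Br}$, and $h+\tilde h=2f$ on the faces of $\La_r$.

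Replacing each even vertex by its right neighbor shows that $\bar h_r$ is within $1$ of a fixed convex combination $\sum_x\phi_xh(x)$ over the faces of $\La_r$. Write $X(h):=\bar h_r-\bar h_{5Br}$. Then
\[
|\bar h_r-H_r|\le\tfrac12|X(h)|+\tfrac12|X(\tilde h)|+2\sum_x\phi_xJ_x(r)+4 .
\]
Both $X(h)$ and $X(\tilde h)$ converge in law to $G_{5B}$. By (N4) and Jensen's inequality, the expectation of $\exp(4t\sum_x\phi_xJ_x(r))$ is at most $C_t$. This proves~\eqref{e_close}.

Let $\ep>0$, and consider the event
\[
H_r-H_{Qr}\ge k+\ep\log Q,\qquad 2J_o(Qr)+2\le\ep\log Q .
\]
On this event let $i:=\tau(Qr)+J_o(Qr)+1$. Since the steps of $Y$ have size $2$, we have $i\le\tau(r)$ and $Y_{\tau(r)}-Y_i\ge k$. Also $i$ is the first index with $D_i\not\supset\La_{Qr}$ and $D_i\subset\La_{BQr}$, which is a stopping time. So the event has probability at most $q(r,\La_{BQr};k)$. Bounding its probability from below by~\eqref{e_close} and (N4), we find
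\[
\liminf_{r\to\infty}q(r,\La_{BQr};k)\ge\operatorname{Prob}(G_Q>k+3\ep\log Q)-C_tQ^{-t\ep}.
\]
For $k\le2a\log Q$ and large $Q$, the Gaussian probability is at least $Q^{-C_a\ep}\exp(-k^2/(2g\log Q))$. Choose $\ep$ small, then $t$ large, and then $Q$ large. Since $B$ does not depend on $Q$ and $q$ is increasing in the domain, replacing $Q$ by $\lfloor Q/B\rfloor$ gives~\eqref{e_low}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l_tail}]
Fix $B$ with $\theta_Be^{2t}\le\frac12$, and let $Q$ be a large multiple of $B$. Let $o\in D\subset\La_{Qr}$. Put $Y^*:=\max_{i\le\tau(r)}Y_i$, with $Y^*:=0$ if $D\not\supset\La_r$. Then $P_D(Y^*\ge k)\le q(r,\La_{Qr};k)$ for even $k\ge0$.

Stop the chain at the first index with $D_i\not\supset\La_r$ and $D_i\subset\La_{Br}$. At that time $Y_i\le Y^*+2J_o(r)+2$. If the chain ends earlier, then $h(o)$ obeys the same bound. Since $\Phi_t\ge1$, the Markov property and (N4) give
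\[
\Phi_t(Qr)\le C_t\,\Phi_t(Br)\sum_{k\ge0\text{ even}}e^{tk}q(r,\La_{Qr};k).
\]
By~\eqref{e_up} there is an even $k_0>0$ such that $e^{tk_0}q(r,\La_{Qr};k_0)\le\frac12$ for large $r$. By~\eqref{e_sub}, the sum is then at most twice the sum over $k<k_0$. Applying~\eqref{e_up} to these finitely many terms bounds it by $C_t\sqrt{\log Q}\,Q^{gt^2/2}$ for large $r$. So for a sufficiently large fixed $Q$ and all large $r$,
\[
\Phi_t(Qr)\le(Q/B)^{gt^2/2+\eta}\,\Phi_t(Br).
\]
Since $\Phi_t$ is finite and nondecreasing, iteration proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l_hit}]
Put $\eta:=\delta/5$ and $a:=2\sqrt g+1$. Let $Q$ be a large multiple of $20$, and let $\rho\ge\rho_0$ be an integer, where $\rho_0\in\N$ is large depending on $Q$. Suppose that $D$ lies between $\La_{Q\rho}$ and $\La_{10Q^2\rho}$, that $y$ is even with $|y|_1\le Q\rho$, and that $l$ is even with $|l|\le a\log Q$. Call $y$ \emph{successful} if some domain between $y+\La_\rho$ and $y+\La_{10\rho}$ has height $l$. We claim that
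\begin{equation}\label{e_succ}
P_D(y\text{ is successful})\ge Q^{-2\eta}\exp\Bigl(-\frac{l^2}{2g\log Q}\Bigr).
\end{equation}

We have $D\supset y+\La_{Q\rho/2}$. Apply~\eqref{e_low} with ratio $Q/20$ and with $\eta/2$. It shows that, with probability at least $Q^{-\eta}\exp(-l^2/(2g\log Q))$, some domain containing $y+\La_{10\rho}$ has height $l$. Condition on the outermost one, $D'$, and subtract $l$.

Under $P_{D'}$, with probability at least $c_0$, some domain between $y+\La_\rho$ and $y+\La_{10\rho}$ has spin $+$. Let $z$ be the height of the outermost one. Since $D'\subset y+\La_{11Q^2\rho}$, the bound~\eqref{e_up} shows that $|z|>\log Q$ has probability at most $c_0/2$. By (N1) and (N2), given $\sigma$, the variable $z$ is the position of a simple random walk at an even time. Its most likely value is therefore $0$, and $P_{D'}(z=0)\ge c/\log Q$. This proves~\eqref{e_succ}.

Choose between $Q^{2-\eta}$ and $Q^2$ vertices $y$ as above, with the sets $y+\La_{10\rho}$ disjoint. The number $\xi$ of successful ones satisfies
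\begin{equation}\label{e_xi}
\xi\le Q^2,\qquad E_D[\xi]\ge Q^{2-3\eta}\exp\Bigl(-\frac{l^2}{2g\log Q}\Bigr).
\end{equation}

Now let $r,k,w$ be as in the lemma, and put $b:=k^2/(2g\log^2r)$. The hypothesis reads $wr^{2-\delta-b}\ge1$, so $b\le2-\delta$. Let $\rho_j:=Q^j\rho_0$, and choose $s$ with $\rho_s\le r<\rho_{s+1}$. Choose integers $k_0,\dots,k_s$ with $k_0\in\{0,1\}$ and $k_s=k$, such that each $l_j:=k_j-k_{j-1}$ is even and $|l_j|\le|k|/s+3$. If $Q$ and then $r$ are large, depending only on $\delta$, then
\[
|l_j|\le a\log Q,\qquad\frac{l_j^2}{2g\log Q}\le(b+\eta)\log Q .
\]
So for $l=l_j$, the bound~\eqref{e_xi} gives $\frac12E_D[\xi]\ge\lambda:=Q^{2-\delta-b}\ge1$.

Let $\pi_j$ be the minimum of $E_D[1-\exp(-wL_{k_j})]$ over the domains $D$ between $\La_{\rho_j}$ and $\La_{10Q\rho_j}$. For $j=0$ there are finitely many such domains, and in each of them level $k_0$ occurs with positive probability. Hence $\pi_0\ge cw$. For $j\ge1$, take $\rho=\rho_{j-1}$ and $l=l_j$ above. Condition on the outermost domains that witness the successes, and on the heights outside their interiors. The Markov property gives
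\[
E_D\bigl[1-\exp(-wL_{k_j})\bigr]\ge E_D\bigl[1-(1-\pi_{j-1})^\xi\bigr]\ge\tfrac12E_D[\xi]\min\{\pi_{j-1},Q^{-2}\}.
\]
Thus $\pi_j\ge\lambda\min\{\pi_{j-1},Q^{-2}\}$. Since $\lambda\ge1$ and $Q^s\ge r/(Q\rho_0)$, we conclude that
\[
\pi_s\ge\min\{cw\lambda^s,Q^{-2}\}\ge\min\{c(Q\rho_0)^{-2},Q^{-2}\}.
\]
The right side depends only on $\delta$. Every domain between $\La_r$ and $\La_{10r}$ occurs in the definition of $\pi_s$, so the lemma is proved.
\end{proof}

\end{document}
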